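# On the Spin-Glass Landscape of Sparse Linear Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dense linear networks have no bad local minima, and small constructions show that pruning can create some. We describe which landscapes a pruned linear network can have, and what happens on random data. For the squared loss we prove the following. 1) On i.i.d. Gaussian inputs and labels, the loss minimized over the first layer converges, after centering and scaling, to an explicit mixed $p$-spin Gaussian field. 2) With fewer inputs than samples, the support of this field is the closure of all landscapes that full-rank data can produce, up to additive constants. With two outputs and $d$ non-overlapping hidden neurons, it contains every smooth function of $d-1$ angles. 3) Near the interpolation threshold, with probability at least $1-e^{-d}$, a wide class of masks has exponentially many spurious valleys. For bounded non-overlapping filters, their depth and their gap to the optimum are a fixed fraction of the loss. Thus sparsity alone can make a network glassy, with no nonlinear activation and no adversarial data.

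## 1 Introduction

Pruning removes most weights of a neural network at little cost in accuracy, yet the resulting architecture is often hard to train from scratch. Experiments suggest that loss barriers separate poor sparse solutions from good ones (Evci et al., 2019). Linear networks are a natural place to test this explanation. Their dense versions have neither bad local minima nor bad valleys (Baldi & Hornik, 1989; Kawaguchi, 2016; Venturi et al., 2019), so any obstruction must come from the mask.

This program was begun in *On the Landscape of Sparse Linear Networks* (Anonymous), which we call LSLN. That paper shows that the landscape stays benign for one output, and for non-overlapping filters on exactly orthogonal data. It also gives small counterexamples outside these cases. On numerical evidence, it suggests that a sparse first layer with $d$ neurons creates at most $d$ local minima, and it asks how far from optimal they can be.

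These examples do not tell us whether bad minima are accidents of specially chosen data or a typical consequence of sparsity. We address this question with the following contributions.

- First, we compute the limiting law of the landscape on Gaussian data (Theorem 1). It is a spin-glass Hamiltonian whose spins are the subspaces of outputs that the inputs can reach.
- Second, we determine all landscapes that full-rank data can produce, and show that Gaussian data approximate each of them with non-vanishing probability (Theorems 2 and 3). In particular, two hidden neurons can have arbitrarily many local minima, on data arbitrarily close to orthogonal.
- Third, we prove that near the interpolation threshold there are exponentially many spurious valleys with high probability (Theorem 4). This holds even when every neuron has bounded fan-in.

Section 2 treats the limiting field and its support. Section 3 constructs the valleys, and Section 4 passes to deep networks. The longer estimates are proved in the appendices.

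### 1.1 Related Work

**Sparse networks.** Lin et al. (2020) and Le et al. (2023) give sufficient conditions for the absence of spurious valleys, together with constructed counterexamples. Training with a fixed mask is hard in the worst case (Le et al., 2023; Abrahamsen et al., 2021). The non-overlapping model also appears as the distributed Karhunen–Loève transform (Gastpar et al., 2006). These works do not describe the landscape on random data. Czarnecki et al. (2019) find arbitrary patterns in low-dimensional slices of the loss of large nonlinear networks. Our universality result concerns the whole reduced loss, so its local minima are local minima of the network.

**Random landscapes.** Critical points of spherical spin glasses were counted by Auffinger et al. (2013) and Subag (2017). Choromanska et al. (2015) connect neural networks to these models under independence, redundancy and uniformity assumptions. For generalized linear models, Kac–Rice methods control expected numbers of critical points or minima (Maillard et al., 2020; Montanari & Saeed, 2026). Maillard et al. obtain typical numbers by the non-rigorous replica method. Here the spin glass is derived from the actual training loss, and the lower bound on the number of valleys holds with high probability.

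**Borrowed tools.** Eliminating a linear layer is variable projection (Golub & Pereyra, 1973). Equation (3) below is a regularized form of the scatter equation of Tyler (1987), which we treat by geodesic convexity as in Auderset et al. (2005). Lemma 3 uses the leave-one-out method (Bai & Silverstein, 2010). Deducing that every shape occurs from the support of a Gaussian field follows work on random nodal sets (Sarnak & Wigman, 2019). Appendix B uses the forbidden-distance argument for shattering (Achlioptas & Coja-Oghlan, 2008; Gamarnik et al., 2023) and the combination of second moment and concentration due to Frieze (1990).

## 2 Landscape of Shallow Networks on Gaussian Data

### 2.1 Preliminaries and Notation

We write $\|\cdot\|$ for the operator or Euclidean norm and $\langle\cdot,\cdot\rangle$ for the Frobenius inner product. The data are $X\in\mathbb R^{n\times d_x}$ and $Y\in\mathbb R^{n\times m}$. They are *Gaussian* if all entries of $X$ and $Y$ are independent standard normal variables. We identify $\mathbb R^{n\times m}$ with $\mathbb R^n\otimes\mathbb R^m$ and write $y$ for the vector $Y$. The objective is

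$$L(W,A)=\tfrac12\|Y-XWA\|_F^2, \tag{1}$$

where $W\in\mathbb R^{d_x\times d}$ has a prescribed zero pattern and $A$ has rows $a_1,\dots,a_d\in\mathbb R^m$.

Input $k$ can reach the output subspace

$$E_k=\operatorname{span}\{a_j: w_{kj}\text{ is not pruned}\}.$$

We discard inputs with $E_k=0$ and call $E=(E_k)_k$ a *configuration*. Let $B_k$ have orthonormal columns spanning $E_k$. Put $P_k=B_kB_k^T$ and $\operatorname{dist}(E,E')=\max_k\|P_k-P_k'\|$. Primes always refer to $E'$.

As $W$ varies, $WA$ fills the space $\mathcal M(E)$ of matrices whose $k$-th row lies in $E_k$. Let $Q=Q_E$ be the orthogonal projection onto $(X\mathcal M(E))^\perp$. The *reduced loss* is

$$R(E):=\min_W L(W,A)=\tfrac12\|Qy\|^2. \tag{2}$$

We call $E$ *admissible* if some $m\times m$ matrix $\Gamma\succ0$ satisfies

$$\Gamma+\frac1n\sum_k\widetilde P_k=I,\qquad \widetilde P_k:=\text{orthogonal projection onto }\Gamma^{1/2}E_k. \tag{3}$$

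Taking traces gives $q:=mn-\sum_k\dim E_k=n\operatorname{tr}\Gamma$, so $d_x<mn$. Set $J_k(T)=B_k(B_k^TTB_k)^{-1}B_k^T$. Then $\widetilde P_k=\Gamma^{1/2}J_k(\Gamma)\Gamma^{1/2}$.

The next three lemmas are proved in Appendix A. Their constants depend only on $m$ and $\gamma$, and in Lemma 3 also on $\zeta$.

**Lemma 1** *The solution $\Gamma$ of (3) is unique. For fixed dimensions $\dim E_k$, the admissible configurations form an open set on which $\Gamma$ is smooth. If $d_x<n$, every configuration is admissible. If $\Gamma$ and $T$ lie between $\gamma I$ and $I$, then*

$$\|T-\Gamma\|\le C\Big\|I-T^{-1}+\frac1n\sum_kJ_k(T)\Big\|.$$

**Lemma 2** *Let $X$ be Gaussian and $E$ admissible with $\Gamma\succeq\gamma I$. With probability at least $1-Ce^{-n}$,*

$$\|X\|\le C\sqrt n,\qquad \|XM\|_F\ge c\sqrt n\,\|M\|_F\quad\text{for all }M\in\mathcal M(E). \tag{4}$$

Under (4), $Q$ has rank $q$. By projecting rows, every unit element of $\mathcal M(E')$ is within $\operatorname{dist}(E,E')$ of $\mathcal M(E)$. Hence (4) persists, with $c/2$ in place of $c$, on a neighborhood of $E$ of constant radius. For the same reason, any two configurations at which it holds with $c/2$ satisfy

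$$\|Q-Q'\|\le (2C/c)\operatorname{dist}(E,E'). \tag{5}$$

For admissible $E,E'$ define

$$\Phi(Z)=\frac1n\sum_k\widetilde P_kZ\widetilde P_k',\qquad D=\Gamma^{1/2}\Gamma'^{1/2},\qquad \mathcal K(E,E')=\langle D,(I-\Phi)^{-1}D\rangle. \tag{6}$$

The operator $\Phi$ is self-adjoint on $m\times m$ matrices, and $0\le\langle Z,\Phi Z\rangle\le\langle Z,(I-\Gamma)Z\rangle$. So the inverse exists.

**Lemma 3** *Let $X$ be Gaussian, $\Gamma,\Gamma'\succeq\gamma I$ and $\zeta>0$. With probability at least $1-Ce^{-cn}$,*

$$\big|n^{-1}\operatorname{tr}(QQ')-\mathcal K(E,E')\big|\le\zeta.$$

We also use the standard bound for Gaussian quadratic forms (Boucheron et al., 2013). For symmetric $T$, a standard Gaussian vector $g$ and $x>0$,

$$\mathbb P\big(g^TTg-\operatorname{tr}T>2\|T\|_F\sqrt x+2\|T\|x\big)\le e^{-x}. \tag{7}$$

### 2.2 The Limiting Spin Glass

Every mask divides the inputs into groups according to the set of neurons they feed. Fix $s$ such sets and rational numbers $\rho_1,\dots,\rho_s>0$. Give group $i$ exactly $\rho_in$ inputs, and let $n\to\infty$. We now index subspaces by groups, so that $\frac1n\sum_k$ becomes $\sum_i\rho_i$.

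Let $\Theta$ be a compact smooth manifold, possibly with boundary. Let $\theta\mapsto E(\theta)$ be a smooth family of admissible configurations with constant dimensions. For non-overlapping filters with $\sum_i\rho_i<1$, we may take $\Theta=(\mathbb{RP}^{m-1})^d$, the space of all directions of the $a_j$. Fix an integer $r\ge2$.

For a word $u=(i_1,\dots,i_l)$, including the empty word, write $\rho_u=\rho_{i_1}\cdots\rho_{i_l}$ and $P_u=P_{i_1}\cdots P_{i_l}$. Define $\widetilde P_u$ likewise.

**Theorem 1** *For Gaussian data, $H_n=(2R-q)/\sqrt{2n}$ is smooth on $\Theta$ with probability tending to one, and converges in law in $C^r(\Theta)$ to the centered Gaussian field $H$ with covariance $\mathcal K$. This field has the representation*

$$H=\sum_u\sqrt{\rho_u}\,\big\langle G_u,\ \Gamma^{1/2}\widetilde P_u\Gamma^{1/2}\big\rangle, \tag{8}$$

*where the $G_u$ are independent standard Gaussian $m\times m$ matrices and the series converges in $L^2$ at each $\theta$.*

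Proof: Apply Lemma 2 on a fixed finite net of $\Theta$. With probability tending to one, (4) then holds on all of $\Theta$ with uniform constants. Condition on such an $X$.

Choose the bases $B_k$ smoothly in local charts, and let $F=[x_k\otimes B_k]_k$, where $x_k$ is column $k$ of $X$. Then $Q=I-F(F^TF)^{-1}F^T$. By (4), each derivative of $Q$ has operator norm bounded independently of $n$. Since $\operatorname{tr}Q=q$ is constant,

$$\mathbb E_y(\partial^\alpha H_n)^2=n^{-1}\|\partial^\alpha Q\|_F^2\le C_\alpha$$

for every multi-index $\alpha$. The compact Sobolev embedding gives tightness in $C^r(\Theta)$.

A finite combination $\sum_lc_lH_n(\theta_l)$ has the conditional law of $\sum_j\lambda_j(g_j^2-1)/\sqrt{2n}$, with bounded $\lambda_j$ and independent standard normal $g_j$. By Lemma 3, its variance $n^{-1}\sum_j\lambda_j^2$ converges in probability to $\sum_{l,l'}c_lc_{l'}\mathcal K(\theta_l,\theta_{l'})$. Lyapunov's theorem identifies the limit.

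Finally, (8) has covariance $\sum_u\rho_u\langle D,\widetilde P_u^TD\widetilde P_u'\rangle=\sum_{l\ge0}\langle D,\Phi^lD\rangle=\mathcal K$. □

For non-overlapping filters, $\widetilde P_j=b_jb_j^T$ with unit vectors $b_j$. The word $u=(j_1,\dots,j_l)$ then contributes

$$\sqrt{\rho_u}\,\big(b_{j_1}^T\Gamma^{1/2}G_u\Gamma^{1/2}b_{j_l}\big)\,(b_{j_1}^Tb_{j_2})\cdots(b_{j_{l-1}}^Tb_{j_l}).$$

So $H$ is a vector spin glass with independent Gaussian couplings of every order.

### 2.3 All Possible Landscapes

Let $\mathcal A\subset C^r(\Theta,\mathbb R^{m\times m})$ be the closed algebra generated by $I,P_1,\dots,P_s$. Let $\mathcal F\subset C^r(\Theta)$ be the closed linear span of the entries of its elements. Neither depends on the data or on the group sizes.

**Theorem 2** *Assume $\sum_i\rho_i<1$.*

1. *For any group sizes and any data with $X$ of full column rank, $R\in\mathcal F$.*
2. *The support of $H$ is exactly $\mathcal F$. For every $f\in\mathcal F$ and $\delta>0$,*
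$$\liminf_{n\to\infty}\mathbb P\big(\|H_n-f\|_{C^r}<\delta\big)>0.$$
3. *For every $f\in\mathcal F$ and $\delta>0$, there are group sizes, data and a constant $c$ with $\|X^TX-I\|<\delta$ and $\|R-c-f\|_{C^r}<\delta$.*

Proof: We first record a closure property. If $T(\theta)$ is smooth and $0\prec aI\preceq T\preceq bI$ with $a<b$, then every real power of $T$ is a $C^r$ limit of polynomials in $T$. Indeed, $(I-T/b)^l$ has $C^r$ norm $O(l^r(1-a/b)^{l-r})$, so the binomial series converges in $C^r$.

For part 1, let $\mathbf P=\bigoplus_kP_k$, with one block per input, and let $z=(X^T\otimes I)y$. The normal equations give

$$2R=\|y\|^2-z^T\mathbf PT^{-1}\mathbf Pz,\qquad T=\mathbf P(X^TX\otimes I)\mathbf P+I-\mathbf P.$$

The matrix $T$ is uniformly positive definite and its $m\times m$ blocks lie in $\mathcal A$. The same is therefore true of $T^{-1}$, and $R\in\mathcal F$.

For part 2, part 1 and Theorem 1 show that $H\in\mathcal F$ almost surely. Conversely, the support of a centered Gaussian measure on a separable Banach space is the closure of its Cameron–Martin space (Bogachev, 1998, Theorem 3.6.1). Here that space is the reproducing kernel Hilbert space of $\mathcal K$. By (8), it contains every entry of every $\Gamma^{1/2}\widetilde P_u\Gamma^{1/2}$.

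Let $\widetilde{\mathcal A}$ be the closed algebra generated by $I$ and the $\widetilde P_i$. By (3) it contains $\Gamma$. By the closure property it contains $\Gamma^{-1/2}$ and

$$P_i=\Gamma^{-1/2}\widetilde P_i\big(\widetilde P_i\Gamma^{-1}\widetilde P_i+I-\widetilde P_i\big)^{-1}\widetilde P_i\Gamma^{-1/2}.$$

Hence $\mathcal A\subset\Gamma^{1/2}\widetilde{\mathcal A}\,\Gamma^{1/2}$, and the support contains $\mathcal F$. The portmanteau theorem gives the positive lower limit.

For part 3, choose $\sum_i\rho_i$ so small that $\|X^TX/n-I\|<\delta$ with probability tending to one. Take a realization that also satisfies $\|H_n-f\|_{C^r}<\delta$. Multiplying $X$ by $n^{-1/2}$ and $Y$ by $(2/n)^{1/4}$ turns $R$ into $H_n$ plus a constant. □

Projecting $Y$ onto the column space of $X$ changes $R$ by a constant. So the labels in part 3 can be chosen to be an exact linear function of the inputs.

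### 2.4 Universality with Two or More Outputs

For $m=1$ the space $\mathcal F$ consists of constants, in agreement with the scalar case of LSLN. One more output makes it very large.

**Theorem 3**

1. *Let $m=2$ and let the filters be non-overlapping. Let $E_j$ be spanned by $(\cos\frac{\phi_j}2,\sin\frac{\phi_j}2)$, so that $\Theta$ is the $d$-torus. Then $\mathcal F$ consists exactly of the functions*
$$f_0+f_1\cos\phi_1+f_2\sin\phi_1,$$
*where $f_0,f_1,f_2$ are arbitrary $C^r$ functions of the $d-1$ angles $\phi_j-\phi_1$.*
2. *Let $m$ and the mask be arbitrary. Suppose that $E_1$ is a line and that, at each $\theta$, the $P_i$ have no common invariant subspace other than $0$ and $\mathbb R^m$. Then $\mathcal F$ contains every smooth function of $(P_1,\dots,P_s)$ that is invariant under simultaneous orthogonal conjugation.*

Proof: For part 1, identify $\mathbb R^2$ with $\mathbb C$. The reflection $2P_j-I$ acts by $z\mapsto e^{i\phi_j}\bar z$. Products of an even number of these reflections are exactly the maps $z\mapsto e^{ik\cdot\phi}z$ with $k\in\mathbb Z^d$ and $\sum_jk_j=0$. Odd products are exactly the maps $z\mapsto e^{ik\cdot\phi}\bar z$ with $\sum_jk_j=1$. Thus $\mathcal F$ is the closed span of $\cos(k\cdot\phi)$ and $\sin(k\cdot\phi)$ over $\sum_jk_j\in\{0,1\}$. Trigonometric polynomials are dense in $C^r$, so this is the stated space.

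For part 2, let $T=\sum_{|u|<m}P_uP_1P_u^T$. Its range is the smallest common invariant subspace containing $E_1$. Hence $T\succ0$ and $T^{-1}\in\mathcal A$. Since $P_1$ has rank one, every $U\in\mathcal A$ satisfies

$$\operatorname{tr}(P_1U)\,I=T^{-1}\sum_{|u|<m}P_u(P_1UP_1)P_u^T\in\mathcal A.$$

Also $\operatorname{tr}U=\sum_{|u|<m}\operatorname{tr}(P_1P_u^TT^{-1}UP_u)$, so $(\operatorname{tr}U)I\in\mathcal A$. Therefore $\mathcal F$ contains all polynomials in the traces $\operatorname{tr}P_u$. These are all the polynomials in the $P_i$ that are invariant under orthogonal conjugation (Procesi, 1976). A smooth invariant function is a $C^r$ limit of such polynomials: approximate it by polynomials and average over $O(m)$. □

**Corollary 1** *Let $d=m=2$, with two non-overlapping filters of sizes $\rho_1n,\rho_2n$ and $\rho_1+\rho_2<1$. For every $k$, the probability that the loss on Gaussian data has at least $k$ local minima with distinct values stays bounded away from zero as $n\to\infty$.*

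Proof: Choose a smooth function $g$ on the circle with $k$ nondegenerate local minima of distinct values. Then $f=g(\phi_2-\phi_1)-\cos\phi_1$ lies in $\mathcal F$, and every function close to $f$ has at least $k$ local minima with distinct values. Apply Theorem 2. A local minimum of $R$, realized with unit vectors $a_j$ and an optimal $W$, is a local minimum of $L$, because nearby parameters have nearby configurations. □

This disproves the bound of $d$ local minima suggested in LSLN. By Theorem 2(3), its benign-landscape theorem for orthogonal data also has no version with a tolerance on $\|X^TX-I\|$ that is independent of the input dimension.

## 3 Bad Valleys with Sparse First Layer

In Section 2 the width is fixed, and the loss fluctuates by order $\sqrt n$ around a value of order $n$. We now let the width grow, and obtain barriers comparable to the loss itself. A *spurious valley* is a connected component $\mathcal V$ of a sublevel set of $L$ with $\inf_{\mathcal V}L>\inf L$ (Venturi et al., 2019).

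Let $m\ge2$. Call an input *private* if it feeds exactly one neuron, and *shared* if it feeds at least $m$. We assume that every connected input is private or shared. This holds for all non-overlapping masks, and **for every mask when $m=2$**. Let neuron $j$ have $p_j$ private inputs, let there be $n_s<n$ shared inputs, and put

$$q=m(n-n_s)-\sum_jp_j,\qquad \epsilon=\frac{q}{m(n-n_s)}.$$

The value $\epsilon=0$ is the interpolation threshold, where the first layer has as many effective parameters as $Y$ has entries.

**Theorem 4** *For each $m\ge2$ there is $\epsilon_0>0$, and for each $\epsilon_1\in(0,\epsilon_0]$ there is $p_0$, with the following property. Suppose*

$$d,p\ge p_0,\qquad p\le p_j\le2p\ \text{ for all }j,\qquad \epsilon_1\le\epsilon\le\epsilon_0.$$

*Then there is a level $h<q/2$ such that, for Gaussian data and with probability at least $1-e^{-d}$, the set $\{L\le h\}$ has at least $\epsilon^{-d/11}$ connected components $\mathcal V$ satisfying*

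$$\inf L+\sqrt{dq}\ \le\ \inf_{\mathcal V}L\ \le\ h-\sqrt{dq}. \tag{9}$$

*No two of these components contain parameters with the same product $WA$. If there are no shared inputs, each of them contains a local minimum.*

For non-overlapping filters, keep $p$ and $\epsilon_1$ fixed and let $d\to\infty$. Then $n$, $q$ and $\sqrt{dq}$ are all of order $d$. So both the climb needed to leave a valley and its gap to the optimum are a fixed fraction of the loss. For $m=2$ the theorem also covers independent random pruning with $\epsilon$ in the stated range. By a Chernoff bound, the condition on the $p_j$ holds with high probability once their mean is a large multiple of $\log d$.

The proof rests on the following statement about the reduced loss, which is established in Appendix B.

**Lemma 4** *Under the hypotheses of Theorem 4 with $n_s=0$, there is $h<q/2$ such that the following holds with probability at least $1-e^{-d}$. There are a configuration $E^*$ and at least $\epsilon^{-d/11}$ disjoint compact sets $\mathcal B\subset(\mathbb{RP}^{m-1})^d$ such that $R$ is continuous near $E^*$ and near each $\mathcal B$, and*

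$$R>h\ \text{ on }\partial\mathcal B,\qquad R(E^*)+2\sqrt{dq}\le\min_{\mathcal B}R\le h-2\sqrt{dq}.$$

The mechanism is that the correlation length of $\mathcal K$ shrinks like $\sqrt\epsilon$. There are exponentially many nearly uncorrelated configurations, at a rate that grows as $\epsilon\to0$. The complexity of the field around any one of them stays bounded independently of $\epsilon$.

Proof of Theorem 4: Project the private inputs and the labels onto the orthogonal complement of the shared columns of $X$. This gives Gaussian data with $n-n_s$ samples and no shared inputs. Let $R$ be their reduced loss, and apply Lemma 4.

Call a tuple of lines $E$ *generic* if every $m$ of them span $\mathbb R^m$. If the $a_j$ span a generic tuple, each shared input reaches all of $\mathbb R^m$, so $\min_WL=R(E)$. Generic tuples are dense, and therefore $\inf L\le R(E^*)$.

A neuron could change direction discontinuously by passing through zero, so we must check that the barriers survive in parameter space. Given $(W,A)$, let $M_j$ be the block of $WA$ on the private inputs of neuron $j$. Let $\mathcal C(W,A)$ be the set of tuples of lines $E$ such that each $E_j$ contains the rows of $M_j$. It is a product of points and projective spaces, so it is nonempty and connected. Every $E\in\mathcal C(W,A)$ satisfies $R(E)\le L(W,A)$.

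Fix one set $\mathcal B$. If $L(W,A)\le h$, then $\mathcal C(W,A)$ misses $\partial\mathcal B$. It therefore lies either in the interior of $\mathcal B$ or in the complement of $\mathcal B$. Both alternatives are open conditions on $(W,A)$, because $\mathcal C$ has closed graph and the space of tuples is compact. Thus the parameters of the first kind form a union of components of $\{L\le h\}$. On this union, $L\ge\min_{\mathcal B}R$.

A generic tuple close to the minimizer of $R$ on $\mathcal B$ gives a parameter of the first kind with $L\le h-\sqrt{dq}$. Its component satisfies (9). Since $\mathcal C$ depends only on $WA$ and the sets $\mathcal B$ are disjoint, components obtained from different sets share no product $WA$.

If $n_s=0$, genericity is not needed, and we use the minimizer itself. The resulting parameter minimizes $L$ on a relatively open subset of $\{L\le h\}$ and has loss below $h$. Hence it is a local minimum. □

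## 4 Landscape of Deep Networks

For a deep linear network, let $W$ be the first layer and $A=W^{(2)}\cdots W^{(\ell)}$. Formula (2) is unchanged. Theorems 1 and 2 therefore apply at any depth and with arbitrary masks in all layers. When $d_x<n$, one may take for $\Theta$ any closed ball of upper-layer weights on which the dimensions $\dim E_i$ are constant. Almost every choice of weights is the center of such a ball.

**Theorem 5** *Corollary 1 and Theorem 4 hold at every depth, provided that the upper layers can realize every $d\times m$ matrix $A$. In particular, they hold for dense upper layers of width at least $m$.*

Proof: Both proofs use only two properties of the parametrization: $(W,A)$ depends continuously on the parameters, and every pair $(W,A)$ allowed by the first-layer mask is attained. □

## 5 Discussion

We have identified the random landscape of a sparse linear network and the full set of shapes it can take. From two outputs on, linearity places no restriction on how the reduced loss depends on the relative positions of the neurons, in the sense of Theorem 3. Near the interpolation threshold, typical data produce exponentially many deep spurious valleys, while the unpruned network has none.

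Three limits should be noted. The random labels are independent of the inputs, and a planted teacher would add a signal term that we have not analyzed. Theorem 4 requires small $\epsilon$, in which case there are more inputs than samples, and its exponent is not optimized. Finally, the existence of valleys does not prove that gradient descent enters them. The explicit Hamiltonian (8) offers a starting point for that question, and for finding the sample size at which the valleys disappear.

## References

M. Abrahamsen, L. Kleist, and T. Miltzow. Training neural networks is ∃R-complete. *NeurIPS*, 2021.

D. Achlioptas and A. Coja-Oghlan. Algorithmic barriers from phase transitions. *FOCS*, 2008.

Anonymous. On the landscape of sparse linear networks. Manuscript under double-blind review.

C. Auderset, C. Mazza, and E. Ruh. Angular Gaussian and Cauchy estimation. *J. Multivariate Anal.*, 2005.

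A. Auffinger, G. Ben Arous, and J. Černý. Random matrices and complexity of spin glasses. *Comm. Pure Appl. Math.*, 2013.

Z. Bai and J. Silverstein. *Spectral Analysis of Large Dimensional Random Matrices*. Springer, 2010.

P. Baldi and K. Hornik. Neural networks and principal component analysis. *Neural Networks*, 1989.

V. Bogachev. *Gaussian Measures*. AMS, 1998.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford, 2013.

A. Choromanska, M. Henaff, M. Mathieu, G. Ben Arous, and Y. LeCun. The loss surfaces of multilayer networks. *AISTATS*, 2015.

W. Czarnecki, S. Osindero, R. Pascanu, and M. Jaderberg. A deep neural network's loss surface contains every low-dimensional pattern. Preprint, 2019.

A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*. Springer, 1998.

S. Dirksen. Tail bounds via generic chaining. *Electron. J. Probab.*, 2015. arXiv:1309.3522.

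U. Evci, F. Pedregosa, A. Gomez, and E. Elsen. The difficulty of training sparse neural networks. arXiv:1906.10732, 2019.

A. Frieze. On the independence number of random graphs. *Discrete Math.*, 1990.

D. Gamarnik, A. Jagannath, and E. Kızıldağ. Shattering in the Ising pure $p$-spin model. Preprint, 2023.

M. Gastpar, P. L. Dragotti, and M. Vetterli. The distributed Karhunen–Loève transform. *IEEE Trans. Inform. Theory*, 2006.

G. Golub and V. Pereyra. The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate. *SIAM J. Numer. Anal.*, 1973.

K. Kawaguchi. Deep learning without poor local minima. *NeurIPS*, 2016.

Q.-T. Le, E. Riccietti, and R. Gribonval. Spurious valleys, NP-hardness, and tractability of sparse matrix factorization with fixed support. *SIAM J. Matrix Anal. Appl.*, 2023.

D. Lin, R. Sun, and Z. Zhang. On the landscape of one-hidden-layer sparse networks and beyond. arXiv:2009.07439, 2020.

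A. Maillard, G. Ben Arous, and G. Biroli. Landscape complexity for the empirical risk of generalized linear models. *MSML*, 2020.

A. Montanari and B. Saeed. Topological trivialization in non-convex empirical risk minimization. arXiv:2602.14969, 2026.

C. Procesi. The invariant theory of $n\times n$ matrices. *Adv. Math.*, 1976.

P. Sarnak and I. Wigman. Topologies of nodal sets of random band-limited functions. *Comm. Pure Appl. Math.*, 2019.

E. Subag. The complexity of spherical $p$-spin models: a second moment approach. *Ann. Probab.*, 2017.

D. Tyler. A distribution-free M-estimator of multivariate scatter. *Ann. Statist.*, 1987.

L. Venturi, A. Bandeira, and J. Bruna. Spurious valleys in one-hidden-layer neural network optimization landscapes. *JMLR*, 2019.

## A Missing Proofs for Section 2

We use twice the inequality

$$\log\det(B_k^TTB_k)\ge\operatorname{tr}(P_k\log T),\qquad T\succ0. \tag{10}$$

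It follows from Jensen's inequality in an eigenbasis of $B_k^TTB_k$.

### A.1 Proof of Lemma 1

Proof: On positive definite matrices define

$$\psi(T)=\operatorname{tr}T-\log\det T+\frac1n\sum_k\log\det(B_k^TTB_k).$$

Its gradient is $I-T^{-1}+\frac1n\sum_kJ_k(T)$, so (3) says that $\nabla\psi(\Gamma)=0$.

Any $T\succ0$ is the endpoint $T_1$ of a curve $T_t=\Gamma^{1/2}e^{tU}\Gamma^{1/2}$ with $U$ symmetric. Along it, $\log\det T_t$ is affine. By the Cauchy–Binet formula, $\det(B_k^TT_tB_k)$ is a nonnegative combination of exponentials, so its logarithm is convex. Hence, for $t\in[0,1]$,

$$\frac{d^2}{dt^2}\psi(T_t)\ge\operatorname{tr}(\Gamma e^{tU}U^2)\ge\lambda_{\min}(\Gamma)e^{-\|U\|}\|U\|_F^2.$$

A critical point is therefore unique and nondegenerate. The implicit function theorem gives openness and smoothness.

If $\Gamma$ and $T$ lie between $\gamma I$ and $I$, then $U$ is bounded. Integration gives $c\|U\|_F^2\le\langle\nabla\psi(T),\dot T_1\rangle\le C\|\nabla\psi(T)\|\,\|U\|_F$. This proves the stability estimate.

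Finally let $d_x<n$, and let $\lambda_l$ be the eigenvalues of $T$. By (10), $\psi(T)\ge\sum_l(\lambda_l-\omega_l\log\lambda_l)$ with $\omega_l\in[1-d_x/n,1]$. This tends to infinity when an eigenvalue tends to $0$ or $\infty$, so $\psi$ has a minimizer. □

### A.2 Proof of Lemma 2

Proof: Since $d_x<mn$, we have $\|X\|\le C_0\sqrt n$ with probability at least $1-e^{-n}$. Replacing $M$ by $M\Gamma^{1/2}$ changes $\|M\|_F$ and $\|XM\|_F$ by bounded factors. We may therefore assume that $\sum_kP_k\preceq(1-\gamma)nI$.

Let $\eta\in(0,1)$. By compactness there is a finite family of matrices $\Lambda$, depending only on $m$ and $\eta$, such that every $M$ with $\|M\|_F=1$ satisfies

$$I+M^TM/\eta^2\preceq\Lambda\preceq2(I+M^TM/\eta^2) \tag{11}$$

for some member of the family. Fix such a $\Lambda$, and note that $\det\Lambda\ge\eta^{-2}$.

The unit elements of $\mathcal M(E)$ satisfying (11) lie in the ellipsoid $\{M\in\mathcal M(E):\operatorname{tr}(M\Lambda^{-1}M^T)\le m\eta^2\}$. This ellipsoid contains the ball of radius $\eta$. Comparing volumes and using (10), these elements have an $\eta$-net of size at most

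$$(3\sqrt m)^{mn}\prod_k\det(B_k^T\Lambda^{-1}B_k)^{-1/2}\le C^n(\det\Lambda)^{(1-\gamma)n/2}.$$

For each point $M$ of the net,

$$\mathbb E\,e^{-\|XM\|_F^2/(2\eta^2)}=\det(I+M^TM/\eta^2)^{-n/2}.$$

By Markov's inequality, the event $\|XM\|_F\le(C_0+1)\eta\sqrt n$ has probability at most $C^n(\det\Lambda)^{-n/2}$. Here $C$ does not depend on $\eta$. The union over the net has probability at most $(C\eta^\gamma)^n$, which is at most $e^{-n}$ for small $\eta$.

Outside these events, for all $\Lambda$ in the family, every unit $M\in\mathcal M(E)$ has $\|XM\|_F\ge(C_0+1)\eta\sqrt n-C_0\eta\sqrt n=\eta\sqrt n$. □

### A.3 Proof of Lemma 3

Proof: Put $V_k=x_k\otimes I_m$. Let $Q_k,Q_k'$ be the projections obtained by deleting input $k$. They are independent of $x_k$ and differ from $Q,Q'$ by rank at most $m$. Define the normalized partial trace $\tau(T)=\frac1n\sum_{i=1}^n(e_i\otimes I)^TT(e_i\otimes I)$, and set

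$$\widehat\Gamma=\tau(Q),\qquad \widehat Z=\tau(QQ'),\qquad \Gamma_k=\tfrac1nV_k^TQ_kV_k,\qquad Z_k=\tfrac1nV_k^TQ_kQ_k'V_k.$$

Fix a small $\eta>0$. By (7) and Lemma 2, with probability at least $1-Ce^{-cn}$, inequality (4) holds at $E$ and $E'$, and

$$\|\Gamma_k-\widehat\Gamma\|,\quad\|\Gamma_k'-\widehat\Gamma'\|,\quad\|Z_k-\widehat Z\|\ \le\ \eta\qquad\text{for all }k.$$

The norm $\|Q_kV_kB_kv\|$ is the minimum of $\|XM\|_F$ over $M\in\mathcal M(E)$ with $k$-th row $B_kv$. So (4) bounds $B_k^T\Gamma_kB_k$ below by a constant independent of $\eta$. Hence $J_k(\Gamma_k)$ and $J_k(\widehat\Gamma)$ are bounded and differ by $O(\eta)$, and likewise for $E'$.

We have the exact identities

$$I-Q=\frac1n\sum_kV_kJ_k(\Gamma_k)V_k^TQ_k,\qquad Q'V_k=Q_k'V_k\big(I-J_k'(\Gamma_k')\Gamma_k'\big). \tag{12}$$

In the first, both sides vanish on the range of $Q$ and fix the columns of every $V_kB_k$. The second follows from $Q'=Q_k'-\frac1nQ_k'V_kJ_k'(\Gamma_k')V_k^TQ_k'$.

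Note that $\tau(V_kT)=\frac1nTV_k$ for every $m\times nm$ matrix $T$. Applying $\tau$ to the first identity gives $I-\widehat\Gamma=\frac1n\sum_kJ_k(\Gamma_k)\Gamma_k$. Hence

$$\Big(I+\frac1n\sum_kJ_k(\widehat\Gamma)\Big)\widehat\Gamma=I+O(\eta).$$

The first factor is bounded, so $\widehat\Gamma$ is bounded below and $\nabla\psi(\widehat\Gamma)=O(\eta)$. Lemma 1 gives $\widehat\Gamma=\Gamma+O(\eta)$. In the same way, $\widehat\Gamma'=\Gamma'+O(\eta)$.

Now multiply the first identity in (12) on the right by $Q'$, apply $\tau$, and use the second identity. With $J_k=J_k(\Gamma)$ and $J_k'=J_k'(\Gamma')$, we get

$$\Gamma'-\widehat Z=\frac1n\sum_kJ_k\widehat Z(I-J_k'\Gamma')+O(\eta).$$

Since $\frac1n\sum_kJ_k=\Gamma^{-1}-I$, this becomes

$$\widehat Z=\Gamma\Gamma'+\frac1n\sum_k\Gamma J_k\widehat ZJ_k'\Gamma'+O(\eta).$$

So $Z=\Gamma^{-1/2}\widehat Z\,\Gamma'^{-1/2}$ satisfies $Z=D+\Phi(Z)+O(\eta)$. As $\|\Phi\|\le1-\gamma$,

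$$n^{-1}\operatorname{tr}(QQ')=\operatorname{tr}\widehat Z=\langle D,Z\rangle=\mathcal K(E,E')+O(\eta).$$

It remains to take $\eta$ small in terms of $\zeta$. □

## B Missing Proof for Section 3

We prove Lemma 4. A configuration is now a tuple of $d$ lines with weights $\rho_j=p_j/n$. We take $\epsilon_0\le1/2$ and $p_0\ge\max\{20m,\log(1/\epsilon_1)\}$. Then

$$\sum_j\rho_j=m(1-\epsilon),\qquad \rho_j\ge\frac1{2d},\qquad n\ge\frac{pd}m,\qquad q\ge\epsilon_1pd,\qquad d\ge\log\frac1\epsilon.$$

Fix

$$\delta=\frac1{10m},\qquad \beta=\frac{\delta^2}{100},\qquad \eta=\Big(\frac\beta{36}\Big)^2.$$

**In this appendix $C$ depends only on $m$.** We will choose a constant $\kappa=\kappa(m)$, then $\epsilon_0$, and finally $p_0$. We write $N(\mathcal S,\Delta,v)$ for the covering number of $\mathcal S$ at radius $v$ in a pseudometric $\Delta$.

### B.1 Balls Have Bounded Complexity

Every admissible $E$ has $\operatorname{tr}\Gamma=m\epsilon$. Also $\mathcal K(E,E)=\operatorname{tr}\Gamma$, because $(I-\Phi)(I)=\Gamma$ when $E'=E$. By the series (8), $\mathcal K$ is a positive semidefinite kernel. Hence

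$$\Delta(E,E')=\big(2-2\mathcal K(E,E')/(m\epsilon)\big)^{1/2}$$

is a continuous pseudometric. Put $S=(\Gamma/\epsilon)^{1/2}$, so that $\|S\|_F=\sqrt m$. By (3),

$$\sum_j\rho_j\|\widetilde P_jZ-Z\widetilde P_j'\|_F^2=2\langle Z,(I-\Phi)Z\rangle-\langle Z,\Gamma Z\rangle-\langle Z,Z\Gamma'\rangle. \tag{13}$$

This yields the variational formula

$$m\Delta(E,E')^2=\min_Z\Big\{\|SZ-S'\|_F^2+\|ZS'-S\|_F^2+\sum_j\frac{\rho_j}\epsilon\|\widetilde P_jZ-Z\widetilde P_j'\|_F^2\Big\}. \tag{14}$$

Indeed, the expression in braces equals $2m+\frac2\epsilon\big(\langle Z,(I-\Phi)Z\rangle-2\langle D,Z\rangle\big)$, whose minimum is $2m-2\mathcal K/\epsilon$.

Call $E^0$ *tight* if $\sum_j\rho_jP_j^0=(1-\epsilon)I$. It is then admissible, with $\Gamma^0=\epsilon I$ and $\widetilde P_j^0=P_j^0$. Its *ball* $\mathcal B$ is the set of admissible $E$ with $\Delta(E,E^0)\le\delta$. Its *sphere* is the subset where equality holds.

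Let $E\in\mathcal B$, and let $Z$ be the minimizer in (14) for $E'=E^0$. Then

$$\|S^2-I\|_F\le\|S\|\,\|S-Z\|_F+\|SZ-I\|_F\le(m+\sqrt m)\delta\le0.2.$$

So $\mathcal B$ lies in the interior of $\mathcal U=\{E\text{ admissible}:\Gamma\succeq\epsilon I/2\}$. The set $\mathcal U$ is compact, because (3) passes to limits in it. Thus $\mathcal B$ is compact, and by Lemma 1 its topological boundary lies in its sphere. We also have $\|Z-I\|_F\le0.3$, and therefore

$$\sum_j\frac{\rho_j}\epsilon\|\widetilde P_j-ZP_j^0Z^{-1}\|_F^2\le1.$$

Map $E$ to $\iota(E)=\big(\sqrt2S,(\sqrt{\rho_j/\epsilon}\,\widetilde P_j)_j\big)\in\mathbb R^{m^2(d+1)}$. Taking $Z=I$ in (14) gives $\Delta(E,E')\le\|\iota(E)-\iota(E')\|$. By the last display, $\iota(\mathcal B)$ lies within distance $C$ of the image of $\{\|Z-I\|_F\le0.3\}$ under the map $Z\mapsto\big(0,(\sqrt{\rho_j/\epsilon}\,ZP_j^0Z^{-1})_j\big)$. This map is $C\epsilon^{-1/2}$-Lipschitz. So $\iota(\mathcal B)$ is covered by $(C\epsilon^{-1/2})^{m^2}\le e^{Cd}$ Euclidean balls of radius $C$. Consequently

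$$\log N(\mathcal B,\Delta,v)\le Cd\log(2/v),\qquad 0<v\le1. \tag{15}$$

### B.2 Many Nearly Uncorrelated Centers

We claim that, for small $\epsilon_0$, there are at least $(C\epsilon)^{-d/10}$ tight configurations with pairwise $\Delta^2\ge2-2\eta$. We call them *centers*. Their balls are disjoint.

Split the neurons into $\lfloor d/(2m)\rfloor$ groups of size at least $2m$. In each group, the numbers $mp_j/\sum_ip_i$ lie in $(0,1]$ and sum to $m$. By the Schur–Horn theorem they form the diagonal of a rank-$m$ orthogonal projection $UU^T$, with $U^TU=I_m$. The lines spanned by the rows of $U$ satisfy $\sum_jp_jP_j\propto I$ within the group. Rotating the groups by independent Haar orthogonal matrices gives a random tight configuration $E$.

Fix a configuration $E'$ of this form, and put $\sigma=2\sqrt{\epsilon/\eta}$. For two tight configurations, (6) gives $\mathcal K/(m\epsilon)\le\epsilon/\lambda_{\min}(I-\Phi)$. Suppose that $\Delta(E,E')^2<2-2\eta$. By (13) and $\rho_j\ge1/(2d)$, some $Z$ with $\|Z\|_F=1$ has $\sum_j\|P_jZ-ZP_j'\|_F^2\le d\sigma^2$. Hence some $Z$ in a fixed $\sigma$-net of the unit sphere has

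$$\sum_j\|P_jZ-ZP_j'\|_F^2\le9d\sigma^2. \tag{16}$$

Fix $Z$ in the net, and let $a_j'$ be a unit vector in $E_j'$. By tightness within groups, each group has an index $j$ with $\|Za_j'\|^2\ge1/m$. For this index,

$$\|P_jZ-ZP_j'\|_F^2\ge\|(I-P_j)Za_j'\|^2\ge\tfrac1m\sin^2\angle(E_j,Za_j').$$

The selected lines $E_j$ are independent and uniform, and each satisfies $\mathbb E\exp\big(-\sin^2\angle(E_j,Za_j')/(m\sigma^2)\big)\le(C\sigma)^{m-1}$. Markov's inequality applied to (16), followed by a union bound, gives

$$\mathbb P\big(\Delta(E,E')^2<2-2\eta\big)\le(3/\sigma)^{m^2}e^{9d}(C\sigma)^{(m-1)\lfloor d/(2m)\rfloor}\le(C\epsilon)^{d/10}.$$

Here we used $(m-1)\lfloor d/(2m)\rfloor\ge d/5$. Choosing centers greedily proves the claim.

### B.3 A Uniform Event for the Inputs

Let $\widehat\Delta(E,E')=\|Q-Q'\|_F/\sqrt q$. We claim that there is $C_*=C_*(m,\epsilon_1)\ge1$ such that, for large $p_0$ and with probability at least $1-e^{-2d}$, all $E,E'\in\mathcal U$ satisfy

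$$\operatorname{rank}Q=q,\qquad \|Q-Q'\|\le C_*\operatorname{dist}(E,E'),\qquad |\widehat\Delta-\Delta|\le\min\Big\{\frac1{2C_*},\frac\eta2\Big\}. \tag{17}$$

To see this, take a $v$-net of $\mathcal U$ for $\operatorname{dist}$, of size at most $(C/v)^{md}$. Apply Lemmas 2 and 3, with $\gamma=\epsilon_1/2$, to its points and pairs. For small $v$, the first two statements follow from (4) and (5), with $C_*$ independent of $v$.

We then have $\widehat\Delta^2=2-2\operatorname{tr}(QQ')/q$. By the stability estimate in Lemma 1, both $\Gamma$ and $\mathcal K$ are Lipschitz on $\mathcal U$, with constants depending only on $m$ and $\epsilon_1$. The third statement follows by taking $v$ and $\zeta$ small in terms of $m$ and $\epsilon_1$. The union bound has $e^{O(d)}$ terms, each of size $e^{-\Omega(n)}$, with implied constants independent of $p$. Since $n\ge p_0d/m$, the claim follows.

From now on we fix $X$ satisfying (17). For every ball,

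$$\log N(\mathcal B,\widehat\Delta,v)\le Cd\log(2/v),\qquad 0<v\le1. \tag{18}$$

For $v\ge1/C_*$ this follows from (15) and (17). For $v<1/C_*$, the bound $\widehat\Delta\le\sqrt2\,\|Q-Q'\|$ gives a cover of size $(CC_*/v)^{md}\le(C/v^2)^{md}$. In both cases the constant depends only on $m$.

### B.4 Deep and Isolated Centers

Define the depth $\xi(E)=(q-2R(E))/\sqrt{2q}$. Let $\kappa\sqrt d\le t\le5\kappa\sqrt d$. As $p_0\to\infty$, we have $t\to\infty$ and $t/\sqrt q\to0$ uniformly, and $o(1)$ refers to this limit. A *batch* is a set of $\lceil e^{t^2/2}\rceil$ centers.

**Claim.** *If $\kappa=\kappa(m)$ and $p_0$ are large, then with probability at least $1-2e^{-4\eta t^2}$ a given batch contains a center $E^0$ such that*

$$\xi(E^0)\ge(1-\tfrac\beta4)t,\qquad \xi\le(1-\tfrac\beta2)t\ \text{ on its sphere},\qquad \xi\le3t\ \text{ on its ball}. \tag{19}$$

Proof: We use two tail estimates, for $t/2\le x\le2t$. The variable $2R(E)$ is chi-square with $q$ degrees of freedom. The moderate deviation principle (Dembo & Zeitouni, 1998, Theorem 3.7.1) therefore gives

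$$\mathbb P(\xi(E)\ge x)=e^{-(1+o(1))x^2/2}. \tag{20}$$

Also $\|Q+Q'\|_F^2=(4-\widehat\Delta^2)q$. If $\widehat\Delta(E,E')^2\ge b$ with $0\le b\le2$, then (7) applied to $-(Q+Q')$ gives

$$\mathbb P\big(\xi(E)\ge x,\ \xi(E')\ge x\big)\le\exp\Big(-(1-o(1))\frac{2x^2}{4-b}\Big). \tag{21}$$

*Step 1: some center is deep.* Let $\nu$ count the centers of the batch with $\xi\ge t$. By (20), $\mathbb E\nu=e^{o(t^2)}$. By (17), distinct centers have $\widehat\Delta^2\ge2-4\eta$. So (21) gives $\mathbb E\nu^2\le\mathbb E\nu+4e^{3\eta t^2}$, and

$$\mathbb P(\nu>0)\ge(\mathbb E\nu)^2/\mathbb E\nu^2\ge e^{-4\eta t^2}.$$

The minimum of $\|Q_Ey\|$ over the batch is a $1$-Lipschitz function of $y$. We have shown that it is at most $a=(q-t\sqrt{2q})^{1/2}$ with probability at least $e^{-4\eta t^2}$. By Gaussian concentration, its median is at most $a+\sqrt{8\eta}\,t$. Applying concentration again, it is at most $a+2\sqrt{8\eta}\,t$ with probability at least $1-e^{-4\eta t^2}$. On this event some center has

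$$\xi\ge(1-8\sqrt\eta-o(1))t\ge(1-\beta/4)t.$$

*Step 2: oscillations are small.* By (7), the increments of $\xi$ satisfy

$$\mathbb P\big(|\xi(E)-\xi(E')|>\sqrt x\,d_2+x\,d_1\big)\le2e^{-x},\qquad d_2=\sqrt2\,\widehat\Delta,\quad d_1=\sqrt{2/q}\,\|Q-Q'\|.$$

For such a process, Theorem 3.5 and inequality (4) of Dirksen (2015) state the following. For $x\ge1$, with probability at least $1-e^{-x}$, the oscillation on a set $\mathcal S$ is at most an absolute constant times

$$\int_0^\infty\!\sqrt{\log N(\mathcal S,d_2,v)}\,dv+\int_0^\infty\!\log N(\mathcal S,d_1,v)\,dv+\sqrt x\operatorname{diam}_{d_2}\mathcal S+x\operatorname{diam}_{d_1}\mathcal S.$$

Take $x=t^2$, and let $\mathcal S\subset\mathcal B$ have $\widehat\Delta$-diameter at most $v_0$. By (17) and (18), the bound is at most

$$C\Big(\sqrt d+\frac{d\log(2C_*)}{\sqrt q}+v_0t+\frac{t^2}{\sqrt q}\Big)\le C\big(\kappa^{-1}+v_0+o(1)\big)t.$$

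This is at most $\beta t/2$ for a small $v_0=v_0(m)$ and all large $\kappa$. By (18), we can cover each ball, and separately each sphere, by at most $e^{Cd}$ of its subsets of this diameter. Call these subsets cells, and choose one representative in each.

*Step 3: deep centers are isolated.* A representative $E$ on the sphere of $E^0$ has $\widehat\Delta(E,E^0)\ge\delta/2$. Our choice of $\beta$ gives $(1-\beta)^2/(1-\delta^2/16)\ge1+4\beta$. So by (21),

$$\mathbb P\big(\xi(E^0)\ge(1-\beta)t,\ \xi(E)\ge(1-\beta)t\big)\le e^{-(1+3\beta)t^2/2}.$$

By (20), a representative has $\xi\ge2t$ with probability at most $e^{-t^2}$. By Step 2, a cell has oscillation above $\beta t/2$ with probability at most $e^{-t^2}$. The union of these three kinds of events over the batch has probability at most

$$2e^{t^2/2}e^{Cd}\big(e^{-(1+3\beta)t^2/2}+4e^{-t^2}\big)\le e^{-\beta t^2},$$

once $\kappa$ is large in terms of $m$. Outside this union, the center found in Step 1 satisfies (19). Since $4\eta\le\beta$, the claim follows. □

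### B.5 Proof of Lemma 4

Proof: Enlarge $\kappa$ so that $4\eta\kappa^2\ge2$ and $\beta\kappa\ge16\sqrt2$, and put $t=\kappa\sqrt d$. There are at least $(C\epsilon)^{-d/10}$ centers. If $\epsilon_0$ is small in terms of $m$, they contain at least $2\epsilon^{-d/11}$ disjoint batches for the parameter $t$. They also contain a batch for the parameter $5t$.

By the claim and Markov's inequality, with probability at least $1-4e^{-2d}$, at least half of the batches for $t$ contain a center satisfying (19). Take the balls of these centers as the sets $\mathcal B$. With probability at least $1-2e^{-2d}$, the batch for $5t$ contains a center $E^*$ with $\xi(E^*)\ge4t$. Together with (17), the total failure probability is at most $7e^{-2d}\le e^{-d}$.

All these configurations lie in the interior of $\mathcal U$, where $R$ is continuous by (17). Recall that $R=q/2-\xi\sqrt{q/2}$, and set

$$h=\frac q2-\Big(1-\frac{3\beta}8\Big)t\sqrt{q/2}.$$

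By (19), $R>h$ on each $\partial\mathcal B$, and

$$R(E^*)+t\sqrt{q/2}\ \le\ \min_{\mathcal B}R\ \le\ h-\frac\beta8\,t\sqrt{q/2}.$$

Both margins are at least $2\sqrt{dq}$ by the choice of $\kappa$. □
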